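\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{The Convergence Curve of Arnoldi-OR for Large Isotropic Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Arnoldi-OR algorithm minimizes $\| N(A)b - D(A)x \|_2$ over the $k$th Krylov
space.  In general, the eigenvalues of $A$ do not determine its convergence curve.
We show that, for large $n$ by $n$ matrices with independent Haar distributed left and
right singular vectors, the single ring law of the eigenvalues does determine it, even
when the poles lie among the eigenvalues.  We assume that the singular values are
positive and bounded, that their limiting distribution is not a point mass and has no atom
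at zero, that $b$ is an independent unit vector, and that $N$ and $D$ are fixed and coprime.
As $n \to \infty$ and $k/n \to t \in (0,1)$, the squared residual norm converges in
probability to $1-t$ times the infimum, over polynomials $p$, of the mean square of $N-Dp$
on a circle.  This is the circle about the origin that leaves a fraction $t$ of the single
ring law outside.  Once all poles are outside the circle, the residual is exponentially
small, and we find the exponent.  The Arnoldi-FA residual norm tends to infinity while some
pole is inside the circle.  When all poles are simple and outside, it is within a constant
factor of the optimal one.
\end{abstract}

\paragraph{2020 Mathematical subject classifications\,:} 65F60; 65F10; 60B20

\noindent{\bf Keywords\,:} rational functions, Arnoldi algorithm, GMRES, random matrices

\section{Introduction}
Let $A$ be an $n$ by $n$ matrix, $b$ a unit vector, and $R(z) = N(z)/D(z)$ a rational
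function.  Starting from $q_1 = b$, the Arnoldi algorithm builds an orthonormal basis
$Q_k = [q_1, \ldots , q_k]$ of $\K_k := \mbox{span}(b, Ab, \ldots , A^{k-1}b)$ and an upper
Hessenberg matrix $H_k$ such that
\[
A Q_k = Q_k H_k + h_{k+1,k}\, q_{k+1} e_k^T .
\]
One approximation to $R(A)b$ from this space is the Arnoldi-FA vector $Q_k R(H_k) e_1$.
Another is the Arnoldi-OR vector $x_k$ of Chen, Greenbaum and Wellen \cite{CGW}, whose
residual $r_k := N(A)b - D(A)x_k$ satisfies
\begin{equation}
\| r_k \|_2 = \min_{\deg p \leq k-1} \| N(A)b - D(A)p(A)b \|_2 . \label{OR}
\end{equation}
For $N=1$ and $D(z) = z - \xi$, this is GMRES applied to $(A - \xi I)x = b$.

In \cite{CGW}, the theorem of \cite{GPS} on GMRES is extended to Arnoldi-OR with $N=1$:
the convergence curve and the eigenvalues can be prescribed independently.  The first
experiments in \cite{CGW}, however, use shifted Gaussian matrices, and there the spectrum
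appears to be a better guide than the numerical range.  In one experiment the poles lie among
the eigenvalues, convergence is slow, and no bound is evaluated.  This suggests a question.
Of all the possible curves, {\em which one} does Arnoldi-OR follow for such a matrix?

The closest earlier result that we know is due to Chen, Greenbaum and Trogdon \cite{CGT}.
They found the limit of the GMRES residual norm for a complex Gaussian matrix when the pole
is outside the disk filled by the eigenvalues and $k$ is fixed as $n \to \infty$.  It was observed
in \cite{DMOT} that GMRES takes about $n$ steps when the random part of the matrix is too
large relative to the shift.  For Hermitian random matrices much more is known;
see, for example, \cite{PT}.  The regime $k/n \to t$ was used by Beckermann and Kuijlaars
\cite{BK} to bound the exponential rate of the conjugate gradient method.  Their argument
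reduces the problem to polynomial approximation on the eigenvalues, and it works only on
the exponential scale.

Here we answer the question for real and complex {\em isotropic} matrices
$A = U \Sigma V^*$, where $U$ and $V$ are independent and Haar distributed.  The singular
values are positive and bounded, with a limiting distribution that is not a point mass and
has no atom at zero.  The vector $b$ is independent of $A$, and $N$ and $D$ are fixed and
coprime.  The poles may have any positions and multiplicities.  Let $\rho(t)$ be the radius
outside which the single ring law of the eigenvalues has mass $t$.  We prove that, if
$k/n \to t \in (0,1)$, then in probability
\begin{equation}
\| r_k \|_2^2 \;\to\; \Phi(t) := (1-t)\, \inf_{p}\, \frac{1}{2\pi} \int_0^{2\pi}
\left| (N - Dp)( \rho(t) e^{i\theta} ) \right|^2 d\theta , \label{Phi}
\end{equation}
where the infimum is over all polynomials.  The circle shrinks as the iteration proceeds,
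and each pole stops affecting $\Phi$ as a constraint once the circle has passed it.
Exponential convergence begins when the circle passes the innermost pole.  For example,
if $A$ has independent Gaussian entries of variance $1/n$, the squared GMRES residual norm for
$A - \xi I$ tends to $\max \{ 1 - t - |\xi|^2 , 0 \}$.

Section 2 describes the distribution of the Arnoldi vectors.  In Section 3 we use it to
derive an approximate recurrence for the size of the Arnoldi polynomials.  Section 4
contains the proof of (\ref{Phi}) and the exponential rate.  Finally, in Section 5,
we work out examples and compare Arnoldi-OR with the other approximations tested in \cite{CGW}.

\section{The Arnoldi Algorithm for an Isotropic Matrix}
Let $\mathbb{F}$ be $\mathbb{R}$ or $\mathbb{C}$; in the real case, ``unitary'' means
orthogonal.  The following assumptions are in force throughout the paper.
\begin{itemize}
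\item[(A1)] $A = U \Sigma V^*$, where $U$ and $V$ are Haar unitary matrices over
$\mathbb{F}$, $b \in \mathbb{F}^n$ is a unit vector, and $U$, $V$, $b$ are independent.
\item[(A2)] $\Sigma$ is a deterministic diagonal matrix with entries in $(0, \Lambda]$, where
$\Lambda \geq 1$ does not depend on $n$.  The empirical eigenvalue distribution of $\Sigma^2$
converges weakly to a measure $\mu$ that is not a point mass and has $\mu(\{0\}) = 0$.
\item[(A3)] $N$ and $D$ are coprime complex polynomials that do not depend on $n$, with
degrees $L$ and $J \geq 1$, respectively.
\end{itemize}
By conditioning, the limit theorems also apply to an independent random $\Sigma$ that almost
surely satisfies (A2) for large $n$.  This includes Gaussian matrices.  A shifted matrix
$A + cI$ is handled by translating $N$ and $D$.

For $0<t<1$, define $\lambda(t) > 0$ and $\rho(t) > 0$ by
\begin{equation}
\int \frac{x}{x + \lambda(t)}\, d\mu(x) = t , \qquad
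\rho(t)^2 = \frac{t\, \lambda(t)}{1-t} . \label{rho}
\end{equation}
The function $\lambda$ is strictly decreasing.  Also
$\rho^2 = ( \int (x+\lambda)^{-1} d\mu )^{-1} - \lambda$, which has a positive derivative in
$\lambda$ by the Cauchy-Schwarz inequality.  Hence $\rho$ is strictly decreasing, and it is
continuous on $[0,1)$ if we set $\rho(0)^2 = \int x \, d\mu$.

The {\em single ring law} is the rotation invariant probability measure that gives mass $t$
to $\{ |z| > \rho(t) \}$ \cite{HL}.  It is the limit of the empirical eigenvalue distribution
of $A$.  This was proved under a regularity condition on $\Sigma$ in \cite{GKZ,RV} and,
in the complex case, without that condition in \cite{HZ}.  We use this fact only to
interpret $\rho$.

We may replace $(A,b)$ by $(V^*AV, V^*b)$.  Thus we assume from now on that
$A = U\Sigma$ and that $b$ is uniformly distributed on the unit sphere, independently of $U$.
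Let $w_1, w_2, \ldots$ be obtained from $Aq_1, Aq_2, \ldots$ by the Gram-Schmidt process, so that
\begin{equation}
A Q_m = [w_1, \ldots , w_m]\, T_m , \qquad T_m^* T_m = M_m := Q_m^* \Sigma^2 Q_m ,
\label{QR}
\end{equation}
where $T_m$ is upper triangular with positive diagonal.  Set $v_0 = b$ and
\begin{equation}
\alpha_j = v_{j-1}^* w_j , \qquad \beta_j = \sqrt{1 - |\alpha_j|^2} , \qquad
v_j = ( v_{j-1} - \bar{\alpha}_j w_j ) / \beta_j . \label{vrec}
\end{equation}
For $\Sigma = I$, the distribution of the $\alpha_j$ is that of the Verblunsky coefficients
in the work of Killip and Nenciu \cite{KN}, and the next lemma adapts their result.

\begin{lemma} \label{lem:model}
Almost surely, for $1 \leq j \leq n-1$, we have $\beta_j > 0$, the vectors
$v_j, w_1, \ldots , w_j$ form an orthonormal basis of $\K_{j+1}$, and
\begin{equation}
q_{j+1} = ( w_j - \alpha_j v_{j-1} ) / \beta_j , \qquad h_{j+1,j} = \beta_j (T_j)_{jj} .
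\label{qrec}
\end{equation}
Moreover, $Q_n, \alpha_1, \ldots , \alpha_{n-1}$ are independent, $Q_n$ is Haar distributed, and
$\alpha_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb{F}^{n-j+1}$.
\end{lemma}

\begin{proof}
Let $u_1, u_2, \ldots$ be obtained from $\Sigma q_1, \Sigma q_2, \ldots$ by the Gram-Schmidt
process, so that $w_i = U u_i$.  We argue by induction on $j$.  Condition on
$b, w_1, \ldots , w_{j-1}$.  These vectors determine $q_1, \ldots , q_j$, $u_1, \ldots , u_j$,
$\alpha_1, \ldots , \alpha_{j-1}$ and $v_{j-1}$.  Each $u_i$ was determined before $w_i$ was
revealed, so $U$ is conditionally uniform among the unitary matrices with $Uu_i = w_i$, $i<j$.
Hence $w_j$ is uniform on the unit sphere of
\[
\{ w_1, \ldots , w_{j-1} \}^{\perp} = \mbox{span}(v_{j-1}) \oplus \K_j^{\perp} .
\]
Its coordinate $\alpha_j$ along $v_{j-1}$ therefore has the stated distribution.  Its component
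in $\K_j^{\perp}$ has length $\beta_j > 0$, and the direction of that component is uniform and
independent of $\alpha_j$.  This direction is $q_{j+1}$, because
$Aq_j - (T_j)_{jj} w_j \in \K_j$.  This gives (\ref{qrec}) and the joint distribution.
Finally, $v_j$ is the normalized component of $v_{j-1}$ orthogonal to $w_j$, which gives the
basis of $\K_{j+1}$.
\end{proof}

Put $\gamma_m = \beta_1 \cdots \beta_m$ and $\gamma_0 = 1$.  By Lemma \ref{lem:model}, the
numbers $\gamma_m^2$ are jointly distributed as the sums $\sum_{i>m} |y_i|^2$ for a uniform unit
vector $y \in \mathbb{F}^n$.  Therefore
\begin{equation}
\max_{m<n} \left| \gamma_m^2 - (1 - m/n) \right| \to 0 \quad \mbox{in probability.}
\label{gamma}
\end{equation}

We identify a complex polynomial $p$ of degree less than $n$ with the vector $p(A)b$.  A linear
functional $\ell$ on polynomials can then be applied to vectors, and $\ell(b) = \ell(1)$.
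For $m<n$, define
\[
\| \ell \|_m^2 := \max \left\{ |\ell(p)|^2 : \deg p \leq m ,\ \| p(A)b \|_2 \leq 1 \right\}
= \sum_{j=1}^{m+1} | \ell(q_j) |^2 .
\]
For a polynomial $g$, write $g\ell$ for the functional $p \mapsto \ell(gp)$.  Clearly
\begin{equation}
\| g\ell \|_{m-i} \leq \| g(A) \|_2 \, \| \ell \|_m \quad \mbox{if } \deg g \leq i \leq m .
\label{mult}
\end{equation}

We now compute $\| \ell \|_m$ in the other basis of $\K_{m+1}$, as in the usual proof of the
Christoffel-Darboux formula on the unit circle.  Let $x \in \mathbb{C}^m$ have entries
$x_j = \overline{(z\ell)(q_j)}$, so that $\| x \|_2 = \| z\ell \|_{m-1}$.
By (\ref{QR}), the row vector $(\ell(w_1), \ldots , \ell(w_m))$ equals $x^* T_m^{-1}$.
Together with (\ref{vrec}), this gives the exact identities
\begin{eqnarray}
\| \ell \|_m^2 & = & | \ell(v_m) |^2 + x^* M_m^{-1} x , \label{id1} \\
\gamma_m \ell(v_m) & = & \ell(1) - \sum_{j=1}^m \bar{\alpha}_j \gamma_{j-1} \ell(w_j) .
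\label{id2}
\end{eqnarray}

The vector $x$ and the matrix $M_m$ are dependent, but in a special way.  By induction from
(\ref{QR})--(\ref{qrec}), the polynomial representing $w_j$ is determined by $M_j$ and
$\alpha_1, \ldots , \alpha_{j-1}$.  The polynomials representing $v_j$ and $q_{j+1}$ are
determined by $M_j$ and $\alpha_1, \ldots , \alpha_j$.  Thus, for a deterministic $\ell$,
\begin{equation}
\begin{array}{l}
x_j \mbox{ is a function of } q_1, \ldots , q_{j-1} \mbox{ and }
\alpha_1, \ldots , \alpha_{j-1} ; \\[2pt]
\ell(w_j) \mbox{ is a function of } Q_n \mbox{ and } \alpha_1, \ldots , \alpha_{j-1} .
\end{array} \label{pred}
\end{equation}
In other words, the polynomial that produces $q_j$ is known before $q_j$ itself is drawn.

\section{Growth of the Arnoldi Polynomials}
In this section we show that $M_m^{-1}$ in (\ref{id1}) can be replaced by the scalar
$\rho(m/n)^{-2}$ and that the sum in (\ref{id2}) can be dropped.  Fix $t_0 \in (0,1)$.
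Constants may depend on $t_0$, $\Lambda$ and $\mu$, but not on $n$.  We write ``w.h.p.'' for
``with probability tending to one.''

\subsection{The Matrices $M_m$}
\begin{lemma} \label{lem:M}
There is $c>0$ such that, w.h.p., $M_m \geq cI$ for all $m \leq t_0 n$.  If
$f(x) := 1/\max \{ x,c \}$ and $\tau_m := \E\, f(M_m)_{11}$, then
\[
\max_{1 \leq m \leq t_0 n} \left| \tau_m - \rho(m/n)^{-2} \right| \to 0 .
\]
\end{lemma}

\begin{proof}
Let $0 < t \leq t_0$ and $m = \lfloor tn \rfloor$.  Realize $Q_m$ as the orthonormal factor
in the QR factorization of an $n$ by $m$ standard Gaussian matrix $G$.  Choose
$t_1 \in (t_0,1)$.  Since $\mu(\{0\}) = 0$, there is $\eta > 0$ such that, for large $n$, at
least $\lceil t_1 n \rceil$ diagonal entries of $\Sigma$ exceed $\eta$.  Let $G'$ consist of
$\lceil t_1 n \rceil$ of the corresponding rows of $G$.  Writing $s_{\min}$ for the least
singular value, we have
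\[
G^* \Sigma^2 G \geq \eta^2 s_{\min}(G')^2 I , \qquad
M_m \geq \eta^2 s_{\min}(G')^2 \| G \|_2^{-2} I .
\]
By \cite{BY}, $s_{\min}(G')/\sqrt{n} \to \sqrt{t_1} - \sqrt{t}$ and
$\| G \|_2 / \sqrt{n} \to 1 + \sqrt{t}$.  Taking $t=t_0$ proves the first claim, since the
earlier matrices are principal submatrices of $M_m$.

It also follows that $B := G^* \Sigma^2 G / m$ has a bounded inverse w.h.p.  By the
Marchenko-Pastur theorem in the form of \cite{SB}, the eigenvalue distribution of $B$ has
a limit whose Stieltjes transform $s(z)$ satisfies
\[
z = - \frac{1}{s} + \frac{1}{t} \int \frac{x \, d\mu(x)}{1 + xs} .
\]
Letting $z \to 0$ and comparing with (\ref{rho}), we find
$\mbox{tr}(B^{-1})/m \to 1/\lambda(t)$ in probability.  The distribution of $B$ is invariant
under unitary similarity, so, given the eigenvalues of $B$, the entry $(B^{-1})_{mm}$ has mean
$\mbox{tr}(B^{-1})/m$ and variance $O(\| B^{-1} \|_2^2 / m)$.  It therefore has the same limit.
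With $I$ in place of $\Sigma$, the limit is $t/(1-t)$.  Since the second factor in the QR
factorization of $G$ is triangular,
\[
(M_m^{-1})_{mm} = \frac{( (G^* \Sigma^2 G)^{-1} )_{mm}}{( (G^*G)^{-1} )_{mm}}
\;\to\; \frac{1-t}{t\,\lambda(t)} = \rho(t)^{-2} .
\]

The entry $(M_m^{-1})_{11}$ has the same distribution.  It is the inverse squared distance
from $\Sigma q_1$ to $\mbox{span}(\Sigma q_2, \ldots , \Sigma q_m)$, so it is nondecreasing in
$m$, and for $m=1$ it tends to $\rho(0)^{-2}$.  As $\rho$ is continuous, the convergence in
probability is uniform over $1 \leq m \leq t_0 n$.  Finally, $f(M_m)_{11}$ is bounded by $1/c$ and,
w.h.p., equals $(M_m^{-1})_{11}$ for all these $m$.
\end{proof}

\subsection{Quadratic Forms}
We use two standard inequalities.  First, let $W$ be Haar distributed on $SO(n')$ or $U(n')$,
and let $\psi$ be $1$-Lipschitz in the Frobenius norm.  Concentration of measure
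\cite[Ch.~5]{Meckes} gives $\E | \psi(W) - \E \psi(W) |^d \leq C_d (n')^{-d/2}$.  Second, for
martingale differences $\Delta_j$ and $d \geq 2$, the Burkholder-Rosenthal inequality
\cite{Burk} states that
\begin{equation}
\E \Big| \sum_j \Delta_j \Big|^d \leq
C_d\, \E \Big( \sum_j \E_{j-1} |\Delta_j|^2 \Big)^{d/2} + C_d \sum_j \E |\Delta_j|^d ,
\label{BR}
\end{equation}
where $\E_{j-1}$ denotes expectation given the past.

\begin{lemma} \label{lem:quad}
Let $1 \leq m \leq t_0 n$ and $F = f(M_m)$.  Let $x \in \mathbb{C}^m$ be a random vector with
$\| x \|_2 \leq 1$ such that each $x_j$ is a function of $q_1, \ldots , q_{j-1}$.  Then, for
every $d \geq 2$,
\[
\E \left| x^* F x - \tau_m \| x \|_2^2 \right|^d \leq
C_d \left( ( n^{-1} \log n )^{d/2} + n^{1 - d/2} \right) .
\]
\end{lemma}

\begin{proof}
Let $\E_j$ denote expectation given $q_1, \ldots , q_j$.  Given $q_1, \ldots , q_{j-1}$, the
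remaining columns of $Q_n$ are $Q_{\perp} W$, where $Q_{\perp}$ is a fixed orthonormal basis of
the complement and $W$ is Haar distributed of order $n-j+1 \geq (1-t_0)n$.  The last column of
$W$ does not enter $F$, so in the real case we may take $\det W = 1$.  The map $W \mapsto M_m$
is $2\Lambda^2$-Lipschitz in the Frobenius norm.  The map $M \mapsto f(M)$ on Hermitian matrices
is Lipschitz in that norm with the Lipschitz constant of $f$.  Hence, if $y$ and $y'$ are
functions of $q_1, \ldots , q_{j-1}$ of norm at most one,
\begin{equation}
\E_{j-1} \left| y^* ( F - \E_{j-1} F ) y' \right|^d \leq C_d\, n^{-d/2} . \label{conc}
\end{equation}
By Jensen's inequality, (\ref{conc}) remains true if the first $F$ is replaced by $\E_i F$, $i \geq j$.

Let $x^{(j)} = (x_1, \ldots , x_j, 0, \ldots , 0)^T$ and $X_j = x^{(j)*} (\E_j F) x^{(j)}$.  Then
$X_0 = 0$ and $X_m = x^* F x$.  With $y = x^{(j-1)}$, we have
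\[
X_j - X_{j-1} = \Delta_j' + \Delta_j'' + |x_j|^2\, \E_j F_{jj} ,
\]
where
\[
\Delta_j' = y^* ( \E_j F - \E_{j-1} F ) y , \qquad
\Delta_j'' = 2\, \mbox{Re} \left( x_j\, y^* (\E_j F) e_j \right) .
\]
Replacing $q_j$ by $-q_j$ preserves the distribution of $Q_m$ given $q_1, \ldots , q_{j-1}$, and it
changes the sign of $y^* F e_j$.  Thus $\E_{j-1}\, y^* F e_j = 0$, and both $\Delta_j'$ and
$\Delta_j''$ are martingale differences.  By (\ref{conc}),
\begin{equation}
\E_{j-1} |\Delta_j'|^d \leq C_d\, n^{-d/2} , \qquad
\E_{j-1} |\Delta_j''|^d \leq C_d\, |x_j|^d n^{-d/2} . \label{incr}
\end{equation}

The variance of $\Delta_j'$ needs a better bound, which comes from Hoeffding's projection
argument.  Fix $q_1, \ldots , q_{j-1}$, and generate $q_j, \ldots , q_m$ by orthonormalizing
independent standard Gaussian vectors $g_j, \ldots , g_m$ in the complement.  Since $y$ is
supported on the first $j-1$ coordinates, $Y := y^* F y$ depends on $q_j, \ldots , q_m$ only
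through their span.  It is therefore a symmetric function of $g_j, \ldots , g_m$.  The $m-j+1$
variables $\E [ Y | g_i ] - \E Y$ have equal variances, and they are the projections of $Y$ onto
mutually orthogonal subspaces of the mean zero random variables.  So each has variance at most
$\mbox{Var}(Y)/(m-j+1)$.  Since $q_j$ is a function of $g_j$, (\ref{conc}) gives
\[
\E_{j-1} |\Delta_j'|^2 \leq \frac{C}{n\,(m-j+1)} .
\]

Together with (\ref{incr}) and $\| x \|_2 \leq 1$, this shows that the conditional variances of
$\Delta_j' + \Delta_j''$ sum to at most $C n^{-1} \log n$.  Now (\ref{BR}) gives the required
bound for $\sum_j (\Delta_j' + \Delta_j'')$.  What remains is at most
$\max_j | \E_j F_{jj} - \tau_m |$ in absolute value.  By symmetry $\E F_{jj} = \tau_m$, so the
unconditional case of (\ref{conc}) bounds the $d$th moment of this maximum by $C_d\, n^{1-d/2}$.
\end{proof}

\subsection{The Recurrence}
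For $0 \leq j \leq m$, define the weights
\[
\omega_{m,j} := \frac{1}{1 - (m-j)/n} \prod_{i=m-j+1}^{m} \rho(i/n)^{-2} .
\]

\begin{theorem} \label{thm:rec}
Assume (A1) and (A2).  Let $\ell$ be a fixed linear functional on polynomials, and let
$\epsilon > 0$.  Then, w.h.p., for all $1 \leq m \leq t_0 n$,
\begin{equation}
e^{-\epsilon} \| \ell \|_m^2 \;\leq\; \frac{|\ell(1)|^2}{1 - m/n} +
\frac{\| z\ell \|_{m-1}^2}{\rho(m/n)^2} \;\leq\; e^{\epsilon} \| \ell \|_m^2 \label{step}
\end{equation}
and
\begin{equation}
\sum_{j=0}^m e^{-(j+1)\epsilon} \omega_{m,j} |\ell(z^j)|^2 \;\leq\; \| \ell \|_m^2 \;\leq\;
\sum_{j=0}^m e^{(j+1)\epsilon} \omega_{m,j} |\ell(z^j)|^2 . \label{sum}
\end{equation}
\end{theorem}

\begin{proof}
Let $0 < \eta < (1-t_0)/2$.  Let $\mathcal{E}$ be the event that $M_m \geq cI$ and
$| \gamma_m^2 - (1-m/n) | \leq \eta$ for all $m \leq t_0 n$.  It holds w.h.p., by
(\ref{gamma}) and Lemma \ref{lem:M}.  We will show that, for small $\eta$, the probability that
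$\mathcal{E}$ holds and (\ref{step}) fails is $O(n^{-3})$, uniformly over $m$ and over
deterministic functionals.  A union bound then gives (\ref{step}) for all $m$ and all the
functionals $z^j \ell$, $0 \leq j \leq n$.  Iterating it and using
$\| z^m \ell \|_0 = |\ell(z^m)|$ gives (\ref{sum}).

We begin with a crude estimate.  Let $[\ell]_m := \max_{j \leq m} |\ell(z^j)|$.  On $\mathcal{E}$,
\[
\sum_{j \leq m} |\ell(w_j)|^2 = x^* M_m^{-1} x \leq \| z\ell \|_{m-1}^2 / c .
\]
Also $\sum_{j \leq m} |\alpha_j|^2 \gamma_{j-1}^2 = 1 - \gamma_m^2 \leq 1$.  So (\ref{id1}) and
(\ref{id2}) give $\| \ell \|_m \leq C ( |\ell(1)| + \| z\ell \|_{m-1} )$ with $C \geq 1$.  By
induction, and because $\| A^j b \|_2 \leq \Lambda^j$,
\[
\Lambda^{-m} [\ell]_m \leq \| \ell \|_m \leq (2C)^m [\ell]_m \quad \mbox{on } \mathcal{E} .
\]
The same estimate applies to $\| x \|_2 = \| z\ell \|_{m-1}$.  Hence there is a deterministic set
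$\mathcal{S}$ of $O(n)$ powers of two with the following property.  On $\mathcal{E}$, each of
$\| \ell \|_m$ and $\| x \|_2$ either vanishes or lies in $(a/2, a]$ for some $a \in \mathcal{S}$.

Fix $a \in \mathcal{S}$.  Define $\tilde{x}_j = x_j / a$ if $\sum_{i \leq j} |x_i|^2 \leq a^2$, and
$\tilde{x}_j = 0$ otherwise.  Then $\| \tilde{x} \|_2 \leq 1$, and $\tilde{x} = x/a$ whenever
$\| x \|_2 \leq a$.  Condition on all the $\alpha_j$.  By Lemma \ref{lem:model} and
(\ref{pred}), Lemma \ref{lem:quad} applies to $\tilde{x}$.  Taking $d=10$ and using Markov's
inequality, we get
\[
\left| \tilde{x}^* f(M_m) \tilde{x} - \tau_m \| \tilde{x} \|_2^2 \right| \leq \eta
\]
outside an event of probability $O(n^{-4})$.

Next, apply the same truncation to the numbers $y_j = \gamma_{j-1} \ell(w_j)$, which satisfy
$\| y \|_2 \leq \| \ell \|_m$, and condition on $Q_n$.  The $\alpha_j$ are independent, with mean
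zero and $\E |\alpha_j|^d \leq C_d\, n^{-d/2}$.  By (\ref{pred}), the terms
$\bar{\alpha}_j \tilde{y}_j$ are martingale differences.  So (\ref{BR}) gives
$| \sum_j \bar{\alpha}_j \tilde{y}_j | \leq \eta$ outside an event of probability $O(n^{-4})$.

Take a union bound over $a \in \mathcal{S}$, and use Lemma \ref{lem:M} and (\ref{id2}).  For large
$n$ we obtain, on $\mathcal{E}$ and outside an event of probability $O(n^{-3})$,
\[
\left| x^* M_m^{-1} x - \rho(m/n)^{-2} \| x \|_2^2 \right| \leq 5 \eta \| x \|_2^2 , \qquad
| \gamma_m \ell(v_m) - \ell(1) | \leq 2 \eta \| \ell \|_m .
\]
Both $|\ell(1)|$ and $|\ell(v_m)|$ are at most $\| \ell \|_m$, and
$\| x \|_2 \leq \Lambda \| \ell \|_m$ by (\ref{mult}).  Hence, by (\ref{id1}), the middle
expression in (\ref{step}) differs from $\| \ell \|_m^2$ by at most
$5\eta ( \Lambda^2 + (1-t_0)^{-1} ) \| \ell \|_m^2$.  For small $\eta$ this implies (\ref{step}).
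\end{proof}

\section{The Limiting Convergence Curve of Arnoldi-OR}
Let $\rho_*$ be the least modulus of a root of $D$, and define
\[
t_* := \sup \left( \{0\} \cup \{ t \in (0,1) : \rho(t) > \rho_* \} \right) , \qquad
I(t,s) := \int_0^t \log \max \left\{ \frac{s}{\rho(u)} , 1 \right\} du .
\]
Thus $t_*$ is the mass of the single ring law lying farther from the origin than the innermost
pole.  Like the exponent in \cite{BK}, $I$ is an integral of the Green functions of a shrinking
family of sets.

\begin{theorem} \label{thm:main}
Assume (A1)--(A3), and let $n \to \infty$ with $k/n \to t \in (0,1)$.  Then, in probability,
\[
\| r_k \|_2^2 \to \Phi(t) \qquad \mbox{and} \qquad
\frac{1}{n} \log \| r_k \|_2 \to - I(t, \rho_*) ,
\]
where $\Phi$ is defined in (\ref{Phi}).  The function $\Phi$ is continuous.  We have $\Phi(t) > 0$
exactly when $t < t_*$, and $I(t,\rho_*) > 0$ exactly when $t > t_*$.  If $N=1$ and
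$\xi_1, \ldots , \xi_J$ are the roots of $D$, repeated according to multiplicity, then
\begin{equation}
\Phi(t) = (1-t) \left( 1 - \prod_{i=1}^J \min \left\{ \frac{|\xi_i|^2}{\rho(t)^2} , 1 \right\}
\right) . \label{product}
\end{equation}
\end{theorem}

\begin{proof}
Let $\delta_{\xi,a}(p) := p^{(a)}(\xi)/a!$.  Let $\mathcal{L}$ be the span of the $J$ functionals
$\delta_{\xi,a}$ for which $\xi$ is a root of $D$ and $a$ is less than its multiplicity.  Put
$m = k+J-1$, and take $n$ so large that $L \leq m < n$.  Among polynomials of degree at most $m$,
the common null space of $\mathcal{L}$ is $\{ Dp : \deg p \leq k-1 \}$.  The dual form of the least
squares problem (\ref{OR}) is therefore
\begin{equation}
\| r_k \|_2 = \max_{0 \neq \ell \in \mathcal{L}} \frac{|\ell(N)|}{\| \ell \|_m} . \label{dual}
\end{equation}
Formulas of this kind are used for optimal polynomial approximants in function spaces;
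see \cite{BMS}.

\medskip \noindent {\em The function $\Phi$.}
Write $\rho = \rho(t)$, and let $H^2$ be the Hardy space of the disk $|z| < \rho$, with
orthonormal basis $(z/\rho)^j$.  Let $\mathcal{L}_{in}$ be spanned by those
$\delta_{\xi,a} \in \mathcal{L}$ with $|\xi| < \rho$, and let $\mathcal{L}_{out}$ be spanned by the
others.  A factor $z - \xi$ with $|\xi| \geq \rho$ is an outer function.  So the closure in $H^2$
of the polynomial multiples of $D$ is $\Theta H^2$, where
\[
\Theta(z) = \prod_{|\xi_i| < \rho} \frac{\rho\,(z - \xi_i)}{\rho^2 - \bar{\xi}_i z} .
\]
The annihilator of $\Theta H^2$ is $\mathcal{L}_{in}$.  By duality,
\begin{equation}
\Phi(t) = \max_{0 \neq \ell \in \mathcal{L}_{in}} \frac{|\ell(N)|^2}{\| \ell \|_{(t)}^2} , \qquad
\| \ell \|_{(t)}^2 := \frac{1}{1-t} \sum_{j=0}^{\infty} \frac{|\ell(z^j)|^2}{\rho(t)^{2j}} ,
\label{Phidual}
\end{equation}
where the maximum is zero if $\mathcal{L}_{in} = \{0\}$.  Since $N$ does not vanish at a root of
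$D$, we see that $\Phi(t) > 0$ exactly when $t < t_*$.  The assertion about $I$ holds because
$\rho$ is continuous and strictly decreasing.

The functions $(z/\rho)^j \Theta$ form an orthonormal basis of $\Theta H^2$, so we also have
\[
\frac{\Phi(t)}{1-t} = \| N \|_{H^2}^2 -
\sum_{j=0}^L \left| \langle N , (z/\rho)^j \Theta \rangle \right|^2 .
\]
For $N=1$ this is (\ref{product}).  In general it involves only finitely many Taylor coefficients
of $\Theta$.  As $\rho$ decreases to $|\xi_i| > 0$, the corresponding factor of $\Theta$ tends
coefficientwise to a constant of modulus one.  Hence $\Phi$ is continuous.

\medskip \noindent {\em Two consequences of Theorem \ref{thm:rec}.}
These hold for any sequence $m$ with $m/n \to t \in (0,1)$; we take $t_0 > t$.  For fixed $j$ we
have $\omega_{m,j} \to \rho(t)^{-2j}/(1-t)$, and for all $j \leq m$ we have
$\omega_{m,j} \leq \rho(m/n)^{-2j}/(1-m/n)$.  If $\ell \in \mathcal{L}_{in}$, then
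$|\ell(z^j)| \leq C \theta^j$ for some $\theta < \rho(t)$.  Apply dominated convergence in
(\ref{sum}) with small $\epsilon$, and then let $\epsilon \to 0$.  This gives
\begin{equation}
\| \ell \|_m / \| \ell \|_{(t)} \to 1 \quad \mbox{in probability, for }
0 \neq \ell \in \mathcal{L}_{in} . \label{inner}
\end{equation}
Both squared norms are Hermitian forms on a fixed finite dimensional space, so by polarization
the convergence is uniform in $\ell$.

Second, for any $\xi$ and $a$,
\begin{equation}
n^{-1} \log \| \delta_{\xi,a} \|_m \to I(t, |\xi|) \quad \mbox{in probability.} \label{outer}
\end{equation}
For $\xi = 0$, the sums in (\ref{sum}) have a single term and (\ref{outer}) is clear.  Otherwise,
$\delta_{\xi,a}(z^j) = \binom{j}{a} \xi^{j-a}$.  For $j \geq a$, the number
$\omega_{m,j} |\delta_{\xi,a}(z^j)|^2$ is then within a factor $n^{O(1)}$ of
$\prod_{i=m-j+1}^m |\xi|^2 / \rho(i/n)^2$.  Because $\rho$ is decreasing, the largest of these
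products is, up to a bounded factor, the product of all the factors with $1 \leq i \leq m$ that
exceed one.  Its logarithm is $2n I(t,|\xi|) + o(n)$.  Since $\epsilon$ in (\ref{sum}) is
arbitrary, (\ref{outer}) follows.

\medskip \noindent {\em Separating the poles.}
We must rule out cancellation between functionals of exponentially large norm.  We claim that,
uniformly over $\ell = \sum c_{\xi,a} \delta_{\xi,a} \in \mathcal{L}$,
\begin{equation}
| c_{\xi,a} | \leq e^{-n I(t,|\xi|) + o(n)}\, \| \ell \|_m , \label{coef}
\end{equation}
where $o(n)/n \to 0$ in probability.  Let $\nu$ be the multiplicity of $\xi$.  Choose a polynomial
$g$ of degree less than $J$ that is divisible by $D/(z-\xi)^{\nu}$ and congruent to $(z-\xi)^a$
modulo $(z-\xi)^{\nu}$.  Then $g\ell = \sum_{a' \geq a} c_{\xi,a'} \delta_{\xi,a'-a}$, and
(\ref{mult}) gives
\[
|c_{\xi,a}|\, \| \delta_{\xi,0} \|_{m-J} \leq \| g(A) \|_2 \| \ell \|_m +
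\sum_{a' > a} |c_{\xi,a'}|\, \| \delta_{\xi,a'-a} \|_{m-J} .
\]
Here $\| g(A) \|_2$ is bounded.  So (\ref{coef}) follows from (\ref{outer}) by downward induction on
$a$, starting from $a = \nu - 1$.

\medskip \noindent {\em The exponential rate.}
The function $I(t,s)$ is nondecreasing in $s$, so (\ref{dual}) and (\ref{coef}) give
$\| r_k \|_2 \leq e^{-n I(t,\rho_*) + o(n)}$.  For the matching lower bound, take
$\ell = \delta_{\xi,0}$ in (\ref{dual}), where $\xi$ is a root of modulus $\rho_*$, and use
(\ref{outer}) and $N(\xi) \neq 0$.

\medskip \noindent {\em The limit of $\| r_k \|_2$.}
Restrict the maximum in (\ref{dual}) to $\mathcal{L}_{in}$.  By (\ref{Phidual}) and (\ref{inner}),
$\| r_k \|_2^2 \geq \Phi(t) - o(1)$ in probability.

For the upper bound, suppose first that no root has modulus $\rho(t)$.  Take $t' < t$ so close to
$t$ that no root has modulus in $[\rho(t), \rho(t')]$, and put $m' = \lfloor t'n \rfloor$.  Let
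$\ell \in \mathcal{L}$ have $\| \ell \|_m = 1$, and split it as $\ell = \ell_{in} + \ell_{out}$.
For each root outside the circle, $I(t,|\xi|) > I(t',|\xi|) \geq 0$.  So (\ref{coef}), together with
(\ref{outer}) at $t'$, shows that $\ell_{out}(N)$ and $\| \ell_{out} \|_{m'}$ tend to zero in
probability, uniformly in $\ell$.  Since $\| \ell \|_{m'} \leq \| \ell \|_m = 1$, we get
$\| \ell_{in} \|_{m'} \leq 1 + o(1)$.  Now (\ref{Phidual}) and (\ref{inner}) at $t'$ give
\[
|\ell(N)| \leq |\ell_{in}(N)| + o(1) \leq \Phi(t')^{1/2} + o(1) .
\]
Letting $t'$ increase to $t$ proves that $\| r_k \|_2^2 \to \Phi(t)$.  Only finitely many values of
$t$ were excluded.  They are covered because $\| r_k \|_2$ is nonincreasing in $k$ and $\Phi$ is
continuous.
\end{proof}

The two limits together determine the number of iterations.

\begin{corollary}
Assume (A1)--(A3).  Let $\epsilon_n \to 0$ be positive tolerances with
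$n^{-1} \log \epsilon_n \to 0$.  Let $k_n$ be the first $k \leq n$ with
$\| r_k \|_2 \leq \epsilon_n$, or $n$ if there is none.  Then $k_n / n \to t_*$ in probability.
\end{corollary}

\begin{proof}
Let $k = \lfloor tn \rfloor$.  If $0<t<t_*$, then $\Phi(t) > 0$, so $\| r_k \|_2 > \epsilon_n$ w.h.p.
If $t_* < t < 1$, then $I(t,\rho_*) > 0$, so $\| r_k \|_2 < \epsilon_n$ w.h.p.
\end{proof}

To leading order, then, Arnoldi-OR spends one step on each eigenvalue that is farther from the
origin than the innermost pole.  The numerator, the other poles and the multiplicities do not
affect this count.

\section{Examples and Comparisons}
\subsection{Gaussian Matrices}
Let $A$ have independent real or complex Gaussian entries with mean zero and variance $1/n$.  Then
$\mu$ is the Marchenko-Pastur law, $\lambda(t) = (1-t)^2/t$, and
\[
\rho(t) = \sqrt{1-t} , \qquad t_* = \max \{ 1 - \rho_*^2 , 0 \} .
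\]
For $N=1$ and two poles with $0 < |\xi_1| < |\xi_2| < 1$, formula (\ref{product}) becomes
\[
\Phi(t) = \left\{ \begin{array}{ll}
1 - t - |\xi_1 \xi_2|^2 / (1-t) , & 0 < t \leq 1 - |\xi_2|^2 , \\[2pt]
1 - t - |\xi_1|^2 , & 1 - |\xi_2|^2 \leq t \leq 1 - |\xi_1|^2 , \\[2pt]
0 , & 1 - |\xi_1|^2 \leq t < 1 . \end{array} \right.
\]
The curve has a corner where the circle passes $\xi_2$, and from there on it coincides with the GMRES
curve for $A - \xi_1 I$.  In the last range,
\[
\frac{1}{n} \log \| r_k \|_2^2 \;\to\; 1 - t - |\xi_1|^2 + (1-t) \log \frac{|\xi_1|^2}{1-t} .
\]

The experiments in \cite[Sec.~4.1]{CGW} add $5I$, $15I$ or $25I$ to a $100$ by $100$ standard Gaussian
matrix and place the poles near the origin.  After centering and scaling, the poles have moduli of
roughly $0.5$, $1.5$ and $2.5$.  In the first case the limit predicts slow convergence for roughly the
first $3n/4$ steps.  In the other two it predicts a reduction by a factor of about
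$\sqrt{1-k/n}\,/\rho_*$ per step.  By comparison, the disk containing the spectrum gives the factor
$1/\rho_*$, and the numerical range, which has limiting radius $\sqrt{2}$ (see \cite{CGT}), gives
$\sqrt{2}/\rho_*$.  These are asymptotic predictions; we have no error estimate for $n=100$.

\subsection{Error Norms and Partial Fractions}
Two further approximations are considered in \cite{CGW}.  One is the orthogonal projection of $R(A)b$
onto $\K_k$.  The other, for simple poles and $L<J$, applies $k$ steps of GMRES to each partial fraction
of $R$ and adds the results.  On the exponential scale, neither improves on Arnoldi-OR, even in the
2-norm of the error.

\begin{corollary}
Assume (A1)--(A3) and $D(0) \neq 0$, and let $k/n \to t \in (0,1)$.  Let $y_k$ be the Arnoldi-OR
approximation, the orthogonal projection, or (for simple poles and $L<J$) the partial fractions
approximation.  Then $n^{-1} \log \| R(A)b - y_k \|_2 \to -I(t,\rho_*)$ in probability.
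\end{corollary}

\begin{proof}
We use \cite[Thms.~1.1 and 1.3]{RV}.  Let $\Gamma$ be a complex diagonal matrix with
$\| \Gamma \|_2 \leq K$ and $\max_{i,j} | \Gamma_{ii}^2 - \Gamma_{jj}^2 | \geq \eta$, where
$K \geq 1 > \eta > 0$.  Then, over either field, the probability that $s_{\min}(\Gamma + U^*) \leq s$
is at most $s^{c_0} (Kn/\eta)^{C_0}$, where $c_0$ and $C_0$ are positive absolute constants.

For a root $\xi$ of $D$ we have $A - \xi I = -\xi U ( U^* - \Sigma/\xi )$.  The matrix
$\Gamma = -\Sigma/\xi$ satisfies the hypotheses for large $n$, because $\mu$ is not a point mass.  So,
w.h.p., each $\| (A - \xi I)^{-1} \|_2$, and hence $\| D(A)^{-1} \|_2$, is at most $n^{O(1)}$.

Every vector in $\K_k$ has error at least $\| r_k \|_2 / \| D(A) \|_2$.  The first two approximations
have error at most $\| D(A)^{-1} \|_2 \| r_k \|_2$.  The third has error at most $n^{O(1)}$ times the
largest of the $J$ GMRES residual norms.  Now apply Theorem \ref{thm:main} to $R$ and to each
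function $1/(z-\xi)$.
\end{proof}

\subsection{Arnoldi-FA}
For linear systems, the Arnoldi-FA residual is large exactly when GMRES makes little progress
\cite{CullumG}.  It is suggested in \cite{CGW} that something similar may hold for rational functions of
higher degree.  For isotropic matrices, the relation between the two methods changes at $t_*$.  Let
$r_k^{FA} := N(A)b - D(A) Q_k R(H_k) e_1$, and set $\| r_k^{FA} \|_2 = \infty$ if $D(H_k)$ is singular.

\begin{theorem}
Assume (A1)--(A3), and let $k/n \to t \in (0,1)$.  If $t < t_*$, then $\| r_k^{FA} \|_2 \to \infty$ in
probability.  If $t > t_*$ and the roots of $D$ are simple, then there is a constant $C$, depending only on
$t$, $\mu$, $\Lambda$ and $D$, such that $\| r_k^{FA} \|_2 \leq C \| r_k \|_2$ w.h.p.
\end{theorem}

\begin{proof}
Write $q_{k+1} = \pi_k(A)b$.  The polynomial $\pi_k$ is a scalar multiple of the characteristic
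polynomial of $H_k$, and
\begin{equation}
|\pi_k(\xi)|^2 = \| \delta_{\xi,0} \|_k^2 - \| \delta_{\xi,0} \|_{k-1}^2 . \label{pi}
\end{equation}
When it exists, the Arnoldi-FA approximation is $p(A)b$, where $\deg p \leq k-1$ and $p$ interpolates $R$
at the zeros of $\pi_k$, counted with multiplicity \cite{Saad}.  For large $k$ it follows that
$N - Dp = g \pi_k$ with $\deg g \leq J-1$.  Thus
\[
r_k^{FA} = g(A) q_{k+1} , \qquad g(\xi) = N(\xi)/\pi_k(\xi) \quad \mbox{at each root $\xi$ of $D$.}
\]

Suppose $t<t_*$, and let $\xi$ be a root of modulus $\rho_*$.  By (\ref{inner}) and (\ref{pi}),
$\pi_k(\xi) \to 0$ in probability, so the norm of the coefficient vector of $g$ tends to infinity.  The
coordinates of $g(A) q_{k+1}$ along $q_{k+1}, \ldots , q_{k+J}$ are obtained by applying a $J$ by $J$
triangular matrix to this vector.  The entries of the matrix are at most $\Lambda^J$ in modulus.  Its
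diagonal entries are products of fewer than $J$ of the numbers $h_{j+1,j}$.  By (\ref{qrec}) and Lemma
\ref{lem:M}, $h_{j+1,j} \geq \gamma_j \sqrt{c}$ w.h.p., and this is bounded below by (\ref{gamma}).  So
the matrix has a bounded inverse w.h.p., which proves the first claim.

Suppose $t > t_*$.  Then every root has $|\xi| > \rho(t)$, and $\| \delta_{\xi,0} \|_m \to \infty$
whenever $m/n \to t$, by (\ref{outer}).  Since $z \delta_{\xi,0} = \xi \delta_{\xi,0}$, inequality
(\ref{step}) gives
\[
\| \delta_{\xi,0} \|_{m-1} / \| \delta_{\xi,0} \|_m \to \theta := \rho(t)/|\xi| \in (0,1) .
\]
By (\ref{pi}), $|\pi_k(\xi)| / \| \delta_{\xi,0} \|_{k+J-1} \to \theta^{J-1} \sqrt{1-\theta^2} > 0$.  So,
w.h.p., the approximation exists, and (\ref{dual}) gives $|g(\xi)| \leq C \| r_k \|_2$ at each of the $J$
distinct roots.  Lagrange interpolation then gives $\| g(A) \|_2 \leq C \| r_k \|_2$, with a larger $C$.
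\end{proof}

\section{Further Remarks}
Under (A1)--(A3), we have reduced the behavior of Arnoldi-OR after about $tn$ steps to a scalar least
squares problem on one circle.  The singular values enter only through the radius of that circle, which is
a quantile of the single ring law.

This does not conflict with \cite{GPS,CGW}, because the conclusion holds only within the isotropic class.
Nor is the curve that of a normal matrix with the same eigenvalues.  Consider uniformly bounded normal
matrices whose eigenvalues become uniformly distributed in the unit disk, with $b$ uniform on the sphere and
$0 < |\xi| < 1$.  For fixed $k$, the Gram matrix of $b, Ab, \ldots , A^k b$ tends to
$\mbox{diag}(1, 1/2, \ldots , 1/(k+1))$.  The squared GMRES residual norm for $A - \xi I$ therefore tends to
$( \sum_{j \leq k} (j+1) |\xi|^{2j} )^{-1}$, which decreases to $(1-|\xi|^2)^2$ as $k$ grows.  A Gaussian
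matrix has the same limiting eigenvalue distribution, but it needs about $|\xi|^2 (1-|\xi|^2) n$ steps to
reach that level.

Several questions remain.  For $t<t_*$ we have determined the residual norm, but the 2-norm of the error only
up to a factor $e^{o(n)}$.  We have not studied the fluctuations about $\Phi$ or the transition near $t_*$.
Finally, the proof uses unitary invariance throughout.  We expect the Gaussian formulas to hold for other
matrices with independent entries, but we have not proved this.

\end{document}
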